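# The Time Horizon of Iterative Approximate Cross-Validation on a Manifold of Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative approximate cross-validation (IACV) tracks the leave-one-out iterates of gradient descent (GD) and stochastic gradient descent (SGD). For well-conditioned problems with $n$ samples and batch size $K$, its error is $O(1/(nK))$ at every iteration. We study how much of this guarantee survives when the model has redundant parameters, so that its minimizers form a manifold. We assume fixed dimension, analytic losses, strong convexity across the manifold, a warm start and a small constant step size, and we compute the leading term of the error.

For scale-invariant models with nonvanishing gradient noise, step size of order $1/K$ and $K\ge n^{1/2+a}$ with $a>0$, the parameter error at iteration $t$ has exact order $t/(nK)$ for $\sqrt n\ll t\ll K$. Under GD it tends to infinity, although all exact iterates converge linearly. One source of error is shared by unrolled differentiation of SGD, which counts the drift caused by a sample's gradient noise exactly twice. Second-order unrolling restores the rate $1/(nK)$ over the same time range.

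## 1 Introduction

Leave-one-out cross-validation (CV) requires $n$ refits of a model. Approximate CV replaces them with a local expansion around one fit, usually a Newton step or an infinitesimal jackknife at the minimizer (Beirami et al., 2017; Giordano et al., 2019b; Wilson et al., 2020).

**Background: approximate CV along a trajectory.** Luo, Ren and Barber (2023) introduced IACV for optimizers that are stopped before convergence. Let $\hat\theta^{(t)}$ be the full-data iterate and $\hat\theta^{(t)}_{-i}$ the iterate without sample $i$. IACV linearizes each leave-one-out update around the full-data iterate, producing estimates $\tilde\theta^{(t)}_{-i}$. They bound

$$\mathrm{Err}^{(t)}_{\rm approx}=\frac1n\sum_{i=1}^n\big|\tilde\theta^{(t)}_{-i}-\hat\theta^{(t)}_{-i}\big|$$

by $O(1/n^2)$ for GD and, in expectation, by $O(1/(nK))$ for SGD, uniformly in $t$. The baseline estimate $\hat\theta^{(t)}$, which ignores the deletion, has error $O(1/n)$. For GD they also show that IACV converges to the Newton step estimator.

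**The challenge: redundant parameters.** These results need curvature in every direction. Luo et al. mention warm-started nonconvex problems with restricted strong convexity as a further area of application. In many such problems, including factorized and normalized models, different parameters represent the same predictor. The Hessian is then singular along a manifold of minimizers. This does not harm GD, which still converges linearly and still moves by only $O(1/n)$ when a sample is deleted. One might therefore expect the guarantees for IACV to extend.

**Our contribution: a sharp time horizon.** We ask:

> For how many iterations does IACV stay accurate when the minimizers form a manifold, and what makes it fail?

Under the local assumptions of Section 2, we prove the following.

- The error has two explicit leading terms, both linear in $t$ (Theorem 1). In scale-invariant models with nonvanishing gradient noise they cannot cancel. With step size $\alpha$, the error then reaches order $1/n$ after order $1/(\alpha+\alpha^2n)$ epochs (Corollary 1).
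- One term comes from evaluating the leave-one-out Hessian on the full-data path, where it can be indefinite. Under GD this makes IACV diverge in the same models (Theorem 4 and Corollary 2).
- The other term is double counting. Gradient noise moves SGD along the manifold, and linearization predicts twice the true effect of removing one sample's noise (Theorem 2). This can be corrected (Theorem 3).

The factor two is easiest to see for scale-invariant losses. Their gradients are orthogonal to $\theta$, so each step increases $|\theta|^2$ by the squared length of the step. If sample $i$ has weight $w$, each visit to it contributes a term $w^2\alpha^2|\nabla\ell_i|^2$. Setting $w=0$ removes this term once. Following the tangent line from $w=1$ to $w=0$ removes it twice.

### 1.1 Additional Related Literature

Differentiating through training is a standard approach to data attribution (Hara et al., 2019; Bae et al., 2024; Ilyas and Engstrom, 2025). Its general nonconvex error bounds grow exponentially with training time (Hara et al., 2019; Schioppa et al., 2023). Deng et al. (2026) find empirically that step size and trajectory length govern the error, and derive a proxy for it. Rubinstein and Hopkins (2026) analyze the Newton step under local strong convexity and obtain nearly tight rates for logistic regression.

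The closest work on singular Hessians is Mlodozeniec et al. (2025). With decaying steps and bounded iterates, they show that the unrolled derivative approaches the influence function plus an unspecified vector in the null space of the Hessian. We compare the derivative with actual deletion and compute the discrepancy, whose leading term lies in that null space.

The noise-induced drift, and its analysis through the limit map of the mean dynamics, come from Katzenberger (1991), Blanc et al. (2020) and Li et al. (2022). An et al. (2021) observed that reweighting and resampling produce different gradient noise. The scale-invariance identities we use are standard (Arora et al., 2019). Higher-order expansions in data weights appear in Giordano et al. (2019a) and in Gunn (2026), who uses complex directions and assumes decay of the Taylor coefficients. Here we prove the bounds we need by controlling SGD for complex weights as large as a constant times $\sqrt n$.

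## 2 Framework

### 2.1 Estimators

Let $\ell_j(\theta)$, $\theta\in\mathbb R^p$, be the loss of sample $j$. Put $F(\mathcal Z_S;\theta)=\sum_{j\in S}\ell_j(\theta)$ and $\bar F=n^{-1}\sum_j\ell_j$. We write $|\cdot|$ for Euclidean and operator norms.

As in Luo et al. (2023), the batch indicators $b_{j,t}=1\{j\in S_t\}$ are independent Bernoulli variables with mean $q=K/n$, where $1\le K\le n$. GD is the case $K=n$. The data are fixed, and all probabilities refer to the batches.

Let $\theta^{(t)}(w)$ be SGD from $\theta^{(0)}$, with step size $\alpha$, on the batch objectives $F(\mathcal Z_{S_t\setminus i};\cdot)+w\,b_{i,t}\ell_i$. Thus $\hat\theta^{(t)}=\theta^{(t)}(1)$ and $\hat\theta^{(t)}_{-i}=\theta^{(t)}(0)$. Starting from $\tilde u_0=u_0=0$, define

$$\tilde u_t=\big(I-\alpha\nabla^2F(\mathcal Z_{S_t\setminus i};\hat\theta^{(t-1)})\big)\tilde u_{t-1}+\alpha b_{i,t}\nabla\ell_i(\hat\theta^{(t-1)}),\tag{1}$$

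$$u_t=\big(I-\alpha\nabla^2F(\mathcal Z_{S_t};\hat\theta^{(t-1)})\big)u_{t-1}+\alpha b_{i,t}\nabla\ell_i(\hat\theta^{(t-1)}).\tag{2}$$

The IACV estimate is $\tilde\theta^{(t)}_{-i}=\hat\theta^{(t)}+\tilde u_t$. The *unrolled* estimate is $\hat\theta^{(t)}+u_t$, and $u_t=-\partial_w\theta^{(t)}(1)$. We use the abbreviations

$$h=\alpha K,\qquad \eta=\alpha\sqrt n,\qquad s=\alpha Kt/n,\qquad \tau=\alpha^2Kt .$$

### 2.2 Assumptions

Fix $B\ge1$ and $a\in(0,1/2]$. All constants $c,c_0,c_1,C>0$, and those implicit in $O(\cdot)$, depend only on $(p,B,a)$.

**Assumption 1.** We have $\ell_j=L_j\circ f$, where $f$ takes values in $\mathbb R^m$ and $m\le p$. There is a point $\theta^\circ$ with $|\theta^\circ|\le B$ such that $f$ and the $L_j$ extend holomorphically to the complex balls of radius $1/B$ around $\theta^\circ$ and $\beta^\circ=f(\theta^\circ)$, respectively, and are bounded there by $B$. With $\bar L=n^{-1}\sum_jL_j$ and $J=Df$,

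$$\nabla\bar L(\beta^\circ)=0,\qquad\nabla^2\bar L(\beta^\circ)\succeq I/B,\qquad J(\theta^\circ)J(\theta^\circ)^\top\succeq I/B .$$

The problem is thus well conditioned in the identifiable parameter $f(\theta)$. Its local minimizers form the manifold $\{f=\beta^\circ\}$ of dimension $p-m$.

**Assumption 2.** We have $\alpha\le n^{-1/2-a}$. The quantities $h$, $1/n$ and $d_0:=|\theta^{(0)}-\theta^\circ|$ are at most a sufficiently small constant $c_0$.

Write $g_i=\nabla\ell_i(\theta^\circ)$, $H_i=\nabla^2\ell_i(\theta^\circ)$ and $H=\nabla^2\bar F(\theta^\circ)$. Let $H^+$ be the pseudoinverse of $H$ and $P$ the orthogonal projection onto $\ker H$. Note that $g_i$ lies in the range of $H$. The two corollaries use one more condition.

**Assumption 3.** The losses are scale invariant, meaning $\ell_j(\lambda\theta)=\ell_j(\theta)$ for $\lambda>0$, and $n^{-1}\sum_i|g_i|^2\ge1/B$.

**When do these assumptions hold?** One example is principal component analysis, with $\ell_j(\theta)=-(X_j^\top\theta)^2/|\theta|^2$, bounded $X_j$, and a gap below the top eigenvalue of $n^{-1}\sum_jX_jX_j^\top$. Rotate so that the top eigenvector is $\theta^\circ=e_1$, and take $f(\theta)=(\theta_2,\dots,\theta_p)/\theta_1$. Assumption 1 then holds, and Assumption 3 only asks that the per-sample gradients not be negligible. Section 4 gives a factorized example.

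## 3 Accuracy of IACV

The results of this section refer to one event $\mathcal G$ of probability at least $1-1/n$, constructed in Appendix A.2. We write $\|X\|_{\mathcal G}=(\mathbb E\,1_{\mathcal G}|X|^2)^{1/2}$.

### 3.1 The Leading Term of the Error

With $g_{i,k}=(I-hH)^kg_i$, define the tangent vectors

$$\kappa_i=PH_iH^+g_i,\qquad \delta_i=\frac{(1-q)h}{2}\sum_{k\ge0}P\,\nabla^3\bar F(\theta^\circ)[g_{i,k},g_{i,k}].$$

Both are $O(1)$, and both vanish in the well-conditioned case $m=p$.

**Theorem 1 (Approximation Error of IACV).** *Suppose Assumptions 1–2 hold, $ht\ge\sqrt n$ and $s+\tau\le c_1$. Then for every $i$,*

$$\mathbb E\Big[1_{\mathcal G}\,\big|n(\tilde\theta^{(t)}_{-i}-\hat\theta^{(t)}_{-i})-s\kappa_i-\tau\delta_i\big|\Big]\le C(s+\tau)\Big(d_0+(s+\tau)^{1/4}+\frac{\sqrt n}{ht}\Big).$$

For scale-invariant losses, both vectors have a negative radial component whenever they have one at all:

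$$\langle\theta^\circ,\kappa_i\rangle=-g_i^\top H^+g_i,\qquad\langle\theta^\circ,\delta_i\rangle=-(1-q)\,g_i^\top(2I-hH)^{-1}g_i.\tag{3}$$

This gives a lower bound for every model in the class.

**Corollary 1 (Matching Bounds).** *Suppose Assumptions 1–3 hold, $ht\ge C\sqrt n$ and $s+\tau\le c$. Then with probability at least $0.99$,*

$$c\,\frac{s+\tau}{n}\le\mathrm{Err}^{(t)}_{\rm approx}\le C\,\frac{s+\tau}{n}.$$

Take $\alpha=h/K$ with $h$ a fixed small constant and $K\ge n^{1/2+a}$. With constants now also depending on $h$, the corollary reads

$$\mathrm{Err}^{(t)}_{\rm approx}\asymp\frac{t}{nK}\qquad\text{for }C\sqrt n\le t\le cK .$$

The well-conditioned rate is therefore multiplied by the number of iterations. For general $\alpha$, the quantity $s+\tau$ equals $\alpha+\alpha^2n$ times the number of epochs $qt$, which gives the horizon stated in the introduction.

### 3.2 Double Counting of Gradient Noise

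Deleting sample $i$ changes both the mean objective and the gradient noise. To separate the two changes, let

$$T_\varepsilon\theta=\theta-h\nabla(\bar F-\varepsilon\ell_i)(\theta),\qquad\Phi_\varepsilon(\theta)=\lim_{t\to\infty}T_\varepsilon^t\theta,$$

and define the drift

$$V(z;\varepsilon,\nu)=\frac{1-q}{2}\sum_{j=1}^n\Big(\frac1n-\nu1\{j=i\}\Big)D^2\Phi_\varepsilon(z)[\nabla\ell_j(z),\nabla\ell_j(z)].$$

Let $\Psi(\tau;\varepsilon,\nu)$ solve $\partial_\tau\Psi=V(\Psi;\varepsilon,\nu)$ with initial value $\Phi_\varepsilon(\theta^{(0)})$. This is the slow motion of SGD along the manifold. Full data corresponds to $(\varepsilon,\nu)=(0,0)$, and deletion to $(1/n,1/n)$. The *objective effect* and the *noise effect* of sample $i$ are

$$A_i=\partial_\varepsilon\Psi(\tau;0,0),\qquad\Delta_i=\partial_\nu\Psi(\tau;0,0).$$

**Theorem 2 (Double Counting).** *Suppose Assumptions 1–2 hold, $ht\ge C\log n$ and $\tau\le c_1$. For each $i$ there is a random vector $W$ with $\|W\|_{\mathcal G}\le C(\sqrt{\alpha n}+\alpha n+1/n)$ such that*

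$$\big\|n(\hat\theta^{(t)}_{-i}-\hat\theta^{(t)})-(A_i+\Delta_i+W)\big\|_{\mathcal G}\le C(\eta+n^{-1/2}),$$

$$\big\|n\,u_t-(A_i+2\Delta_i+W)\big\|_{\mathcal G}\le C/n .$$

*Moreover, $\Delta_i=\tau\delta_i+O(\tau(d_0+\tau))$ and $n^{-1}\sum_i\Delta_i=-\tau\,\partial_\tau\Psi(\tau;0,0)$.*

Since $\eta\le n^{-a}$, both remainders vanish as $n\to\infty$, however small the step size is. Unrolling captures the objective effect and the fluctuation $W$, but it doubles the noise effect. By the last identity, its average error is at least $(\tau|\partial_\tau\Psi|-o_P(1))/n$. Thus any model under Assumptions 1–2 in which SGD drifts along the manifold at constant speed incurs an error of order $1/n$ at fixed $\tau>0$.

### 3.3 Corrected Estimators

Both sources of error can be removed using only derivatives along the full-data path. One option is to unroll to second order. A cheaper one keeps the mean of the forcing term in (2) and halves its fluctuation:

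$$\bar u_t=\big(I-\alpha\nabla^2F(\mathcal Z_{S_t};\hat\theta^{(t-1)})\big)\bar u_{t-1}+\alpha\,\frac{b_{i,t}+q}{2}\,\nabla\ell_i(\hat\theta^{(t-1)}),\qquad\bar u_0=0 .$$

**Theorem 3 (Corrections).** *Under the conditions of Theorem 2,*

$$\big\|\hat\theta^{(t)}+u_t+\tfrac12\partial_w^2\theta^{(t)}(1)-\hat\theta^{(t)}_{-i}\big\|_{\mathcal G}\le C\Big(\frac1{n^2}+\frac\alpha n\Big),$$

$$\big\|\hat\theta^{(t)}+\bar u_t-\hat\theta^{(t)}_{-i}\big\|_{\mathcal G}\le C\Big(\frac1{n^2}+\sqrt{\frac\alpha n}+\alpha\Big).$$

The first bound is $O(1/(nK))$, but the estimator needs third derivatives. The second is $o(1/n)$ when $\alpha n\to0$. Compared with IACV, computing $\bar u_t$ for all $i$ adds at most $n$ gradient evaluations per iteration, all at the same point.

## 4 Limiting Behavior of IACV

For GD we can follow the error for all time. Let $\hat\theta=\Phi_0(\theta^{(0)})$, $Q_i=\sum_{j\ne i}\nabla^2\ell_j(\hat\theta)$ and $\dot\Phi_i=\partial_\varepsilon\Phi_\varepsilon(\theta^{(0)})|_{\varepsilon=0}$.

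**Theorem 4 (GD at All Times).** *Suppose Assumptions 1–2 hold with $K=n$. Then $\hat\theta^{(t)}$ and all $\hat\theta^{(t)}_{-i}$ converge linearly, and for all $t$ and $i$,*

$$|\hat\theta^{(t)}-\hat\theta^{(t)}_{-i}|\le C/n,\qquad|\hat\theta^{(t)}+u_t-\hat\theta^{(t)}_{-i}|\le C/n^2 .$$

*If $Q_iv=-\mu v$ with $|v|=1$ and $\mu>0$, then for all $t$,*

$$v^\top(\tilde\theta^{(t)}_{-i}-\hat\theta^{(t)}_{-i})=\frac{(1+\alpha\mu)^t-1}{n\mu}\,v^\top\nabla^2\ell_i(\hat\theta)\dot\Phi_i+O\Big(\frac{(1+\alpha\mu)^t}{n^2}\Big).\tag{4}$$

Negative eigenvalues are hard to avoid. If $v$ is tangent to the manifold at $\hat\theta$, then $\sum_iv^\top Q_iv=0$. Hence some $Q_i$ has a negative eigenvalue unless $Q_iv=0$ for every $i$.

**Corollary 2 (Divergence).** *Under Assumptions 1–3 with $K=n$, we have $\mathrm{Err}^{(t)}_{\rm approx}\to\infty$ as $t\to\infty$.*

In this setting IACV has no limit, while the baseline stays within $O(1/n)$ of the target. The estimated CV loss can also diverge.

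**Proposition 1 (A Factorized Model).** *Let $\ell_j(\theta)=\frac12(\theta_1\theta_2-Y_j)^2$, with half of the $Y_j$ equal to $1$ and half equal to $3$. Let $\theta^\circ=(2,1)$, and suppose Assumption 2 holds with $K=n$. Then*

$$\mathrm{Err}^{(t)}_{\rm approx}\ge \frac cn\exp(\alpha t/2)\qquad\text{for all }t\ge1/\alpha .$$

*The exact CV loss $n^{-1}\sum_i\ell_i(\hat\theta^{(t)}_{-i})$ converges, while its IACV estimate $n^{-1}\sum_i\ell_i(\tilde\theta^{(t)}_{-i})$ tends to infinity.*

For fixed $h$, the parameter error here is of constant order after $O(n\log n)$ iterations.

## 5 Conclusion and Discussions

The curvature assumption of Luo et al. (2023) cannot be weakened to curvature across a manifold of minimizers while keeping their time-uniform guarantees. For GD, using the full-data Hessian in the recursion is enough to recover the $O(1/n^2)$ rate. For SGD, the treatment of gradient noise must also change.

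Our analysis is local, assumes fixed dimension and analytic losses, and includes no penalty on the redundant directions. The SGD results stop at a small constant value of $\tau$. Apart from Proposition 1, the lower bounds concern parameters rather than the CV loss, which is less sensitive to tangential errors. We do not address whether the $1/(nK)$ bound is sharp in the strongly convex case.

## References

An, J., Ying, L. and Zhu, Y. (2021). Why resampling outperforms reweighting for correcting sampling bias with stochastic gradients. *ICLR*.

Arora, S., Li, Z. and Lyu, K. (2019). Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*.

Bae, J., Lin, W., Lorraine, J. and Grosse, R. (2024). Training data attribution via approximate unrolled differentiation. arXiv:2405.12186.

Beirami, A., Razaviyayn, M., Shahrampour, S. and Tarokh, V. (2017). On optimal generalizability in parametric learning. *NeurIPS*.

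Blanc, G., Gupta, N., Valiant, G. and Valiant, P. (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability* 1, 19–42.

Deng, J. et al. (2026). How faithful is trajectory-based data attribution? Error sources, remedies, and practical guidelines. arXiv:2605.18814.

Giordano, R., Jordan, M. I. and Broderick, T. (2019a). A higher-order Swiss army infinitesimal jackknife. arXiv:1907.12116.

Giordano, R., Stephenson, W., Liu, R., Jordan, M. I. and Broderick, T. (2019b). A Swiss army infinitesimal jackknife. *AISTATS*.

Gunn, S. (2026). How to sketch a learning algorithm. arXiv:2604.07328.

Hara, S., Nitanda, A. and Maehara, T. (2019). Data cleansing for models trained with SGD. *NeurIPS*.

Ilyas, A. and Engstrom, L. (2025). MAGIC: Near-optimal data attribution for deep learning. Preprint.

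Katzenberger, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability* 19, 1587–1628.

Li, Z., Wang, T. and Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.

Luo, Y., Ren, Z. and Barber, R. F. (2023). Iterative approximate cross-validation. *ICML*. arXiv:2303.02732.

Mlodozeniec, B. et al. (2025). Distributional training data attribution: What do influence functions sample? arXiv:2506.12965.

Rubinstein, I. and Hopkins, S. B. (2026). On the accuracy of Newton step and influence function data attributions. *ICML*. arXiv:2512.12572.

Schioppa, A., Filippova, K., Titov, I. and Zablotskaia, P. (2023). Theoretical and practical perspectives on what influence functions do. arXiv:2305.16971.

Wilson, A., Kasy, M. and Mackey, L. (2020). Approximate cross-validation: Guarantees for model assessment and selection. *AISTATS*.

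## A Proofs

Fix $i$. Gradients and transposes are extended to complex arguments without conjugation. After a linear change of coordinates in $\mathbb R^m$, we may assume $\nabla^2\bar L(\beta^\circ)=I$. Let $G=J(\theta^\circ)J(\theta^\circ)^\top$, choose a constant $\gamma>0$ with $G\succeq2\gamma I$, and put $\rho=1-\gamma h\ge1/2$. Define the residual

$$x_\varepsilon(\theta)=\nabla(\bar L-\varepsilon L_i)(f(\theta)),\qquad\text{so that}\qquad T_\varepsilon\theta=\theta-hJ(\theta)^\top x_\varepsilon(\theta).$$

Let $\mathbb E_t$ denote expectation given $S_1,\dots,S_t$, and let $\|\cdot\|_k$ be the $L^k$ norm. We use the Burkholder–Rosenthal inequality (Burkholder, 1973): for martingale differences $m_l$ and $k\ge2$,

$$\Big\|\sum_lm_l\Big\|_k\le C_k\Big\|\sum_l\mathbb E_{l-1}|m_l|^2\Big\|_{k/2}^{1/2}+C_k\Big(\sum_l\mathbb E|m_l|^k\Big)^{1/k}.\tag{5}$$

By Cauchy's formula, a bound for a holomorphic function on a ball of constant radius passes to its derivatives on a smaller ball, up to a constant. Minkowski's inequality gives the same conclusion for pointwise $L^2$ bounds on a random holomorphic function. We call both facts *Cauchy estimates*.

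### A.1 The limit map

**Lemma 1.** *On a complex ball of constant radius around $(\theta,\varepsilon)=(\theta^\circ,0)$, the limit $\Phi_\varepsilon(\theta)$ exists and is holomorphic. The derivatives of $T^t_\varepsilon\theta$ and $\Phi_\varepsilon(\theta)$ of any fixed order are $O(1)$, uniformly in $t$. Moreover:*

*(a) $x_\varepsilon(T_\varepsilon\theta)=(I-hM)x_\varepsilon(\theta)$ for a matrix $M=M(\theta,\varepsilon)$ with $|M-G|\le\gamma$. Hence $|I-hM|\le\rho$.*

*(b) $|T_\varepsilon^t\theta-\Phi_\varepsilon(\theta)|\le C\rho^t|x_\varepsilon(\theta)|$, $\ \Phi_\varepsilon\circ T_\varepsilon=\Phi_\varepsilon\circ\Phi_\varepsilon=\Phi_\varepsilon$, and $x_\varepsilon\circ\Phi_\varepsilon=0$.*

*(c) $|D\Phi_\varepsilon(\theta)J(\theta)^\top|\le C|x_\varepsilon(\theta)|$.*

*(d) At $(\theta^\circ,0)$ we have $D\Phi=P$, $\ \partial_\varepsilon\Phi=H^+g_i$, and $-\frac{1-q}2D^2\Phi[g_i,g_i]=\delta_i$.*

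*Proof.* Part (a) holds with $M=\int_0^1Dx_\varepsilon(\theta+\lambda(T_\varepsilon\theta-\theta))\,d\lambda\;J(\theta)^\top$, since $M=G+O(|\theta-\theta^\circ|+|\varepsilon|)$.

While the orbit stays in the ball where (a) holds, its steps have length at most $Ch\rho^t|x_\varepsilon(\theta)|$. These lengths sum to at most $C|x_\varepsilon(\theta)|\le C(|\theta-\theta^\circ|+|\varepsilon|)$. Orbits from a smaller ball therefore never leave, and they converge uniformly. This proves holomorphy and (b). Cauchy estimates bound the derivatives.

For (c), differentiate $\Phi_\varepsilon\circ T_\varepsilon=\Phi_\varepsilon$ at the fixed point $z=\Phi_\varepsilon(\theta)$ to get $D\Phi_\varepsilon(z)J(z)^\top Dx_\varepsilon(z)=0$. The matrix $Dx_\varepsilon(z)J(z)^\top$ is within $\gamma$ of $G$, so it is invertible. Hence $D\Phi_\varepsilon(z)J(z)^\top=0$, and (c) follows from $|\theta-z|\le C|x_\varepsilon(\theta)|$.

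At $(\theta^\circ,0)$ we have $DT^t=(I-hH)^t\to P$ and $\partial_\varepsilon T^t=h\sum_{k<t}g_{i,k}\to H^+g_i$. Differentiating $\Phi\circ T=\Phi$ twice gives

$$D^2\Phi[g_{i,k},g_{i,k}]=D^2\Phi[g_{i,k+1},g_{i,k+1}]-hP\nabla^3\bar F[g_{i,k},g_{i,k}].$$

Summing over $k$ proves (d). ∎

### A.2 SGD with complex weights

For $\pi=(\theta_0,\varepsilon,\omega)\in\mathbb C^{p+2}$, consider the recursion

$$\theta_t=T_\varepsilon\theta_{t-1}-\alpha\xi_t,\qquad\xi_t=\sum_{j\ne i}(b_{j,t}-q)\nabla\ell_j(\theta_{t-1})+\sqrt n\,\omega\,(b_{i,t}-q)\nabla\ell_i(\theta_{t-1}).\tag{6}$$

The iterate $\theta^{(t)}(w)$ corresponds to $\pi=(\theta^{(0)},(1-w)/n,w/\sqrt n)$. Put $x_t=x_\varepsilon(\theta_t)$ and $z_t=\Phi_\varepsilon(\theta_t)$. Let $\Psi_t$ be the solution of $\partial_\tau\Psi=V(\Psi;\varepsilon,1/n-\omega^2)$ started at $z_0$, evaluated at $\tau=\alpha ht$. It is holomorphic in $\pi$, and $\Psi_t=z_0+O(\tau)$ for small $\tau$. Let $\mathcal D(r)$ be the ball of radius $r$ around $(\theta^\circ,0,0)$.

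**Lemma 2.** *There are constants $r,c_1>0$ and decreasing events $\mathcal G_t$, for $t\le t_*:=\lfloor c_1/(\alpha h)\rfloor$, with the following properties. The event $\mathcal G_t$ depends only on $S_1,\dots,S_t$, and $\mathbb P(\mathcal G_{t_*})\ge1-\alpha^7$. On $\mathcal G_t$, the maps $\theta_t$ and $z_t$ are holomorphic on $\mathcal D(r)$. For all $\pi\in\mathcal D(r)$,*

$$|\theta_t-\Psi_t|\le C(\rho^t|x_0|+\eta^{1/4})\quad\text{on }\mathcal G_t,\tag{7}$$

$$\|\theta_t-z_t\|_{\mathcal G_t}\le C(\rho^t+\sqrt\alpha),\tag{8}$$

$$\|z_t-\Psi_t\|_{\mathcal G_t}\le C\big(\sqrt\alpha\,|x_0|+\sqrt\tau(\sqrt\alpha+\eta)+\alpha\big).\tag{9}$$

*Proof.* Choose a constant $R$ so small that Lemma 1 applies at $\theta$, $T_\varepsilon\theta$ and $\Phi_\varepsilon(\theta)$ whenever $|\theta-\theta^\circ|,|\varepsilon|\le2R$. We take $r$ and $c_1$ much smaller than $R$.

In Steps 1–3, fix $\pi\in\mathcal D(4r)$ and let $\sigma$ be the first $t$ with $|\theta_t-\theta^\circ|\ge2R$. Write $\xi_t=J(\theta_{t-1})^\top\zeta_t$, where $\zeta_t$ is the sum in (6) with $\nabla L_j\circ f$ in place of $\nabla\ell_j$. Set $\zeta_t$ and all martingale differences below to zero for $t>\sigma$, and set $x_t=0$ for $t\ge\sigma$. Applying (5) to the independent summands of $\zeta_t$ gives

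$$\mathbb E_{t-1}|\alpha\zeta_t|^k\le C_k\alpha^k(K^{k/2}+K+qn^{k/2})\le C_k\,\alpha h\,\eta^{k-2}\qquad(k\ge2).\tag{10}$$

**Step 1 (motion across the manifold).** For $t<\sigma$, Taylor expansion at $T_\varepsilon\theta_{t-1}$ and Lemma 1(a) give

$$x_t=(I-hM_t)x_{t-1}+m_t+O(|\alpha\zeta_t|^2),$$

where $m_t=-\alpha Dx_\varepsilon(T_\varepsilon\theta_{t-1})\xi_t$ is a martingale difference. Put $Y_t=\sum_{l\le t}(I-hG)^{t-l}m_l$. Then

$$x_t-Y_t=(I-hM_t)(x_{t-1}-Y_{t-1})+h(G-M_t)Y_{t-1}+O(|\alpha\zeta_t|^2).$$

It follows that $|x_t|\le\rho^t|x_0|+X_t$ for all $t$, where

$$X_t=|Y_t|+C\sum_{l\le t}\rho^{t-l}\big(h|Y_{l-1}|+|\alpha\zeta_l|^2\big).$$

Apply (5) and (10) to $Y_t$ and to the centered terms $|\alpha\zeta_l|^2-\mathbb E_{l-1}|\alpha\zeta_l|^2$. The conditional means contribute $O(\alpha)$, because $\sum_l\rho^l=1/(\gamma h)$. We obtain $\|X_t\|_k\le C_k(\sqrt\alpha+\alpha^{1/k}\eta^{1-2/k})$. Since $\alpha\le\eta\le1$,

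$$\|X_t\|_2\le C\sqrt\alpha,\qquad\|X_t\|_k\le C_k\sqrt\eta\quad(k\ge4).\tag{11}$$

**Step 2 (motion along the manifold).** Expand $\Phi_\varepsilon(\theta_t)$ to second order at $T_\varepsilon\theta_{t-1}$, where $\Phi_\varepsilon$ equals $z_{t-1}$. The linear term has conditional mean zero, and it is $O(|x_{t-1}||\alpha\zeta_t|)$ by Lemma 1(c). The quadratic term has conditional mean $\alpha hV(z_{t-1})+O(\alpha h|x_{t-1}|)$, where $V=V(\cdot\,;\varepsilon,1/n-\omega^2)$. Thus for $t<\sigma$,

$$z_t-z_{t-1}=\alpha hV(z_{t-1})+m'_t+O\big(\alpha h|x_{t-1}|+|\alpha\zeta_t|^3\big).$$

By (10) and $\alpha h\le\eta^2$, the martingale differences $m'_t$ satisfy

$$\mathbb E_{t-1}|m'_t|^k\le C_k\,\alpha h\,\eta^{k-2}(|x_{t-1}|+\eta)^k.$$

Summing over $l\le t\le t_*$, inequalities (5), (10) and (11) give

$$\Big\|\sum_l m'_l\Big\|_2\le C\big(\sqrt\alpha|x_0|+\sqrt\tau(\sqrt\alpha+\eta)\big),$$

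$$\Big\|\alpha h\sum_l|x_{l-1}|\Big\|_2\le C(\alpha+\tau\sqrt\alpha),\qquad\Big\|\sum_l|\alpha\zeta_l|^3\Big\|_2\le C\sqrt\tau\,\eta .$$

For $k\ge4$, the same inequalities bound the $L^k$ norm of each sum by $C_k\sqrt\eta$.

We also have $\Psi_t-\Psi_{t-1}=\alpha hV(\Psi_{t-1})+O(\alpha^2h^2)$, and $V$ is $C$-Lipschitz. The discrete Gronwall inequality therefore bounds $\|1_{t<\sigma}(z_t-\Psi_t)\|_2$ by the right side of (9). It bounds the corresponding $L^k$ norm by $C_k\sqrt\eta$ for $k\ge4$.

**Step 3 (confinement).** Let $\mathcal A_t(\pi)$ be the event that $X_l$, $|\alpha\zeta_l|$ and $1_{l<\sigma}|z_l-\Psi_l|$ are at most $\eta^{1/4}$ for all $l\le t$. Since $t_*\le\alpha^{-2}$, Markov's inequality gives

$$\mathbb P(\mathcal A_{t_*}(\pi)^c)\le C_k\,\alpha^{-2}\eta^{k/4}.$$

On $\mathcal A_t(\pi)$, Lemma 1(b) shows that (7) holds at all times $l\le t$ with $l<\sigma$. Such an iterate is within $C(r+c_1+\eta^{1/4})$ of $\theta^\circ$, and for $l<t$ the next step obeys the same bound. For small $r,c_1$ and large $n$, induction gives $|\theta_l-\theta^\circ|\le R$ for all $l\le t$. In particular $t<\sigma$.

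**Step 4 (all parameters at once).** Take an $\alpha^4$-net of $\mathcal D(4r)$ with at most $C\alpha^{-8(p+2)}$ points. Let $\mathcal G_t$ be the intersection of the events $\mathcal A_t(\pi)$ over the net. Assumption 2 gives $\eta\le\alpha^{2a/(1+2a)}$, so a large constant $k$ yields $\mathbb P(\mathcal G_{t_*}^c)\le\alpha^7$.

Let $\mathcal D_t=\mathcal D(4r-2rt/t_*)$. We claim that on $\mathcal G_t$, the map $\theta_t$ is holomorphic on $\mathcal D_t$ and satisfies $|\theta_t-\theta^\circ|<2R$ there. This is clear for $t=0$.

If the claim holds at $t-1$, then by (6) the map $\theta_t$ is holomorphic on $\mathcal D_{t-1}$ and bounded by $C(1+\alpha n)\le C/\alpha$. Cauchy's formula makes it $C\alpha^{-3}$-Lipschitz on the ball whose radius is halfway between those of $\mathcal D_t$ and $\mathcal D_{t-1}$. That ball contains each point of $\mathcal D_t$ together with its nearest net point. By Step 3, $|\theta_t-\theta^\circ|\le R+C\alpha<2R$ on $\mathcal D_t$, which proves the claim.

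On $\mathcal G_t$ we thus have $t<\sigma$ for every $\pi\in\mathcal D(2r)$, so Steps 1–2 give (8) and (9). Finally, $\theta_t$, $\Psi_t$ and $x_0$ are bounded on $\mathcal D(2r)$ and hence $C$-Lipschitz on $\mathcal D(3r/2)$. This extends (7) from the net to $\mathcal D(r)$. ∎

**The event $\mathcal G$.** Intersect the events $\mathcal G_{t_*}$ over all $i$ and over all shifted batch sequences $S_{l+1},S_{l+2},\dots$ with $0\le l\le t_*$. There are at most $\alpha^{-4}$ such events. Require also that $\alpha\sum_{l\le t}b_{i,l}\le1$ for every $i$ whenever $\alpha qt\le1/4$. A Chernoff bound shows that this requirement fails with probability at most $n\exp(-1/(2\alpha))$. Since $\alpha\le n^{-1/2}$, the resulting event $\mathcal G$ has probability at least $1-1/n$. We may decrease $c_1$ below.

### A.3 Proofs of error bound results

**Proof of Theorems 2 and 3.** The condition $ht\ge C\log n$ gives $\rho^t\le n^{-2}$. Put $\eta'=n^{-2}+\sqrt\alpha+\eta$. By (8), (9) and Cauchy estimates, $\theta_t-\Psi_t$ and its derivatives of order at most three have $\|\cdot\|_{\mathcal G}$-norm $O(\eta')$ on $\mathcal D(r/2)$.

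The path $(\varepsilon,\omega)=((1-w)/n,w/\sqrt n)$ is affine in $w$, with speed $O(n^{-1/2})$. Along it, $\nu=1/n-\omega^2=(1-w^2)/n$. Expanding $\Psi$ in $(\varepsilon,\nu)$ gives, for $w\in[0,1]$,

$$\theta^{(t)}(w)=\Psi(\tau;0,0)+\frac{1-w}nA_i+\frac{1-w^2}n\Delta_i+E(w)+\Xi(w),\tag{12}$$

where $\Xi=\theta_t-\Psi_t$ and, for $k\le3$,

$$|E^{(k)}(w)|\le Cn^{-2},\qquad\|\Xi^{(k)}(w)\|_{\mathcal G}\le C\eta'n^{-k/2}.$$

The bounds on $E$ hold because it is holomorphic and $O(n^{-2})$ on $|w|\le2$.

Set $W=-n\,\Xi'(1)$, so that $\|W\|_{\mathcal G}\le C\sqrt n\,\eta'$. Differentiating (12) at $w=1$ gives the formula for $nu_t$. Taking the difference between $w=0$ and $w=1$ gives the formula for the true displacement, because

$$\|\Xi(0)-\Xi(1)+\Xi'(1)\|_{\mathcal G}\le C\eta'/n\qquad\text{and}\qquad2\sqrt\alpha\le\eta+n^{-1/2}.$$

At $(\varepsilon,\nu)=(0,0)$, the noise effect starts at zero and solves

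$$\partial_\tau\Delta_i=DV(\Psi)\Delta_i-\tfrac{1-q}2D^2\Phi_0(\Psi)[\nabla\ell_i(\Psi),\nabla\ell_i(\Psi)].$$

Lemma 1(d) and $\Psi=\theta^\circ+O(d_0+\tau)$ give the stated expansion of $\Delta_i$. The average $\bar\Delta$ over $i$ solves $\partial_\tau\bar\Delta=DV(\Psi)\bar\Delta-V(\Psi)$ with $\bar\Delta(0)=0$. So does $-\tau V(\Psi)$, and uniqueness completes the proof of Theorem 2.

By (12), the second-order Taylor polynomial at $w=1$ has error $O(n^{-2}+\eta'n^{-3/2})$ at $w=0$. This is $O(n^{-2}+\alpha/n)$, which is the first bound of Theorem 3.

For the second, differentiate (6) at $(\theta^{(0)},0,n^{-1/2})$ to see that

$$\bar u_t=n^{-1}\partial_\varepsilon\theta_t-\tfrac12n^{-1/2}\partial_\omega\theta_t .$$

The same operator applied to $\Psi_t$ gives $(A_i+\Delta_i)/n$. Hence $\bar u_t$ and the true displacement are both within $O(n^{-2}+\eta'/\sqrt n)$ of this vector in $\|\cdot\|_{\mathcal G}$. ∎

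**Proof of Theorem 1.** Put

$$\lambda=\alpha n,\qquad\Lambda=s+\tau=s(1+\lambda),\qquad\chi=d_0+\Lambda^{1/4},\qquad\bar\eta=\eta+n^{-1/2}.$$

Then $\bar\eta=(1+\lambda)/\sqrt n=\Lambda\sqrt n/(ht)\le\Lambda$. Let $y_t=\tilde u_t-u_t$. By Theorem 2, it suffices to prove

$$\mathbb E\,1_{\mathcal G}|ny_t-s\kappa_i|\le C(\chi\Lambda+\bar\eta).\tag{13}$$

Subtracting (2) from (1) and solving the recursion gives

$$y_t=\sum_{l=1}^t\alpha b_{i,l}\,\Gamma_{t,l}\nabla^2\ell_i(\hat\theta^{(l-1)})(u_{l-1}+y_{l-1}),\tag{14}$$

where $\Gamma_{t,l}$ is the Jacobian of the full-data SGD map from time $l$ to time $t$, evaluated at $\hat\theta^{(l)}$. We will repeatedly use $\alpha q\sum_l\rho^l=O(1/n)$.

**Step 1 (the Jacobians).** Take $\theta_0=\theta^{(0)}$, $\varepsilon=0$ and $|\omega|\le r/2$, so that $|x_0|\le Cd_0$. By (7), on $\mathcal G$ all $\theta_l$ and $z_l$ with $l\le t$ lie within $C\chi$ of $\theta^\circ$.

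Next apply (7) to the recursion restarted at time $l$. As a function of its initial point, it equals $\Phi_0+O(\chi+\rho^{t-l})$. Cauchy estimates and Lemma 1(d) give

$$\Gamma_{t,l}\nabla^2\ell_i(\hat\theta^{(l-1)})=PH_i+O(\chi+\rho^{t-l})\quad\text{on }\mathcal G.\tag{15}$$

**Step 2 (the unrolled derivative).** Let $N_l=\theta_l-z_l$. With derivatives taken at $(\theta^{(0)},0,n^{-1/2})$,

$$nu_l=\partial_\varepsilon\theta_l-\sqrt n\,\partial_\omega\theta_l=H^+g_i+\varphi_l-\sqrt n\,\partial_\omega N_l,\tag{16}$$

where

$$\varphi_l=(\partial_\varepsilon\theta_l-H^+g_i)-\sqrt n\,\partial_\omega\Psi_l-\sqrt n\,\partial_\omega(z_l-\Psi_l).$$

The first term of $\varphi_l$ is $O(\chi+\rho^l)$ on $\mathcal G_l$, by (7) and Lemma 1(d). The second is twice the noise effect at time $l$, so it is $O(\tau)$. By (9) and a Cauchy estimate in $\omega$ alone, the third has $\|\cdot\|_{\mathcal G_l}$-norm at most $C(d_0\sqrt\lambda+\sqrt\tau(\sqrt\lambda+\lambda)+\eta)$. Together with (8), this gives

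$$\|\varphi_l\|_{\mathcal G_l}\le C\big(\chi(1+\lambda)+\rho^l\big),\qquad\|nu_l\|_{\mathcal G_l}\le C(1+\lambda+\sqrt n\,\rho^l).\tag{17}$$

**Step 3 (reduction to a time average).** Let $U_k=\sum_{l\le k}\alpha b_{i,l}|nu_{l-1}|1_{\mathcal G_{l-1}}$. Since $b_{i,l}$ is independent of the past, (17) gives $\mathbb EU_t\le C(\Lambda+n^{-1/2})\le C\Lambda$. On $\mathcal G$ we have $\sum_{l\le t}\alpha b_{i,l}\le1$, so (14), (15) and Gronwall's inequality give $|ny_k|\le CU_k$ for $k\le t$.

We now make three replacements in $n$ times (14), measuring each cost in $L^1$ on $\mathcal G$.

- Dropping $y_{l-1}$ costs at most $C\sum_l\alpha q\,\mathbb EU_{l-1}\le Cs\Lambda$.
- Replacing the matrix by $PH_i$ costs at most $C\chi\Lambda+C(1+\lambda+\sqrt n)/n$, by (15) and (17).
- Replacing $b_{i,l}$ by $q$ leaves the martingale $\sum_l\alpha(b_{i,l}-q)\,nu_{l-1}1_{\mathcal G_{l-1}}$. Its second moment is at most $C\alpha(s(1+\lambda)^2+1)\le C(\alpha+\eta^2)\le C\bar\eta^2$.

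Up to an error $O(\chi\Lambda+\bar\eta)$, therefore, $ny_t$ equals $PH_i\sum_l\alpha q\,nu_{l-1}$. Insert (16). The term $H^+g_i$ contributes exactly $s\kappa_i$, and the terms $\varphi_{l-1}$ contribute $O(\chi\Lambda+1/n)$.

**Step 4 (the transverse fluctuations average out).** It remains to bound $\alpha q\sqrt n\sum_l\partial_\omega N_{l-1}$. Work on $\mathcal G$ with the parameters of Step 1. Since $\nabla\bar F(z_l)=0$ and $\Phi_0(\theta_l)=\Phi_0(z_l)$,

$$\nabla\bar F(\theta_l)=(H+O(\chi))N_l,\qquad0=(P+O(\chi))N_l .$$

As $I=P+H^+H$, it follows that $N_l=H^+\nabla\bar F(\theta_l)+O(\chi|N_l|)$. Summing (6) gives

$$h\sum_{l\le t}\nabla\bar F(\theta_{l-1})=\theta_0-\theta_t-\alpha\sum_{l\le t}\xi_l,$$

which has $\|\cdot\|_{\mathcal G}$-norm $O(1)$ by (10). With (8), we conclude that

$$\Big\|\sum_{l\le t}N_{l-1}\Big\|_{\mathcal G}\le C(1/h+\chi t\sqrt\alpha).$$

A Cauchy estimate gives the same bound for the $\omega$-derivative. Multiplying by $\alpha q\sqrt n=h/\sqrt n$ yields $C(n^{-1/2}+\chi s\sqrt\lambda)\le C(\bar\eta+\chi\Lambda)$. This proves (13). ∎

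**Proof of Corollary 1.** Scale invariance gives

$$\theta^\top\nabla\ell_j(\theta)=0,\qquad\nabla^2\ell_j(\theta)\,\theta=-\nabla\ell_j(\theta),\qquad\nabla^3\bar F(\theta)[\theta,\cdot,\cdot]=-2\nabla^2\bar F(\theta).\tag{18}$$

Hence $P\theta^\circ=\theta^\circ$ and $H_i\theta^\circ=-g_i$, which gives the first identity in (3). The second follows from

$$h\sum_{k\ge0}g_{i,k}^\top Hg_{i,k}=g_i^\top(2I-hH)^{-1}g_i .$$

Since $g_i$ lies in the range of $H$ and $|\theta^\circ|\le B$, we obtain $|s\kappa_i+\tau\delta_i|\ge c(s+(1-q)\tau)|g_i|^2$. If $q>1/2$, then $\tau=(h/q)s\le s$. Thus $s+(1-q)\tau\ge(s+\tau)/2$ for every $q$.

The average of $|s\kappa_i+\tau\delta_i|$ over $i$ therefore lies between $c(s+\tau)$ and $C(s+\tau)$. The hypotheses make the last factor in Theorem 1 as small a constant as we wish. Averaging that theorem over $i$ and applying Markov's inequality completes the proof. ∎

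### A.4 Proofs of divergence results

**Proof of Theorem 4.** For $K=n$ we have $\theta^{(t)}(w)=T^t_{(1-w)/n}\theta^{(0)}$. Lemma 1 gives linear convergence, and its derivative bounds give the first two inequalities. With Cauchy estimates it also gives $|\Gamma_{t,l}|\le C$ and $nu_t=\dot\Phi_i+O(\rho^t)$.

By (14) and Gronwall's inequality, $|y_t|\le C\alpha t\exp(C\alpha t)/n$. Replacing $\hat\theta^{(t-1)}$ by $\hat\theta$ in the recursion for $y_t$ gives

$$y_t=(I-\alpha Q_i)y_{t-1}+\frac\alpha n\nabla^2\ell_i(\hat\theta)\dot\Phi_i+e_t,\qquad|e_t|\le C\rho^t\Big(h|y_{t-1}|+\frac\alpha n\Big).\tag{19}$$

Since $\alpha=h/n$ and $n$ is large, $\rho^t\exp(C\alpha t)\le\exp(-\gamma ht/2)$. Hence $\sum_t|e_t|\le C\alpha/(nh)=C/n^2$. Take the inner product of (19) with $v$ and solve the scalar recursion. Adding the $O(n^{-2})$ error of the unrolled estimate gives (4). ∎

**Proof of Corollary 2.** Choose $i$ with $|g_i|^2\ge1/B$, and let $\hat g=\nabla\ell_i(\hat\theta)$. Then $|\hat g|\ge c$, because $\hat\theta=\theta^\circ+O(d_0)$. By (18), $Q_i\hat\theta=\hat g$ and $\hat\theta^\top Q_i\hat\theta=0$.

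Since $\nabla^2\bar F(\hat\theta)\succeq0$, the eigenvalues $\lambda_k$ of $Q_i$ lie in $[-C,Cn]$. Let $\vartheta_k$ be the coordinates of $\hat\theta$ in an orthonormal eigenbasis. Then $\sum_k\lambda_k\vartheta_k^2=0$, and so

$$|\hat g|^2=\sum_k\lambda_k^2\vartheta_k^2\le Cn\sum_k|\lambda_k|\vartheta_k^2=2Cn\sum_{\lambda_k<0}|\lambda_k|\vartheta_k^2 .$$

Some unit eigenvector $v$ with eigenvalue $-\mu<0$ therefore satisfies $|v^\top\hat\theta|\ge c/\sqrt n$.

Differentiating $\nabla(\bar F-\varepsilon\ell_i)(\Phi_\varepsilon(\theta^{(0)}))=0$ gives $\nabla^2\bar F(\hat\theta)\dot\Phi_i=\hat g$. Equivalently, $\nabla^2\ell_i(\hat\theta)\dot\Phi_i=n\hat g-Q_i\dot\Phi_i=Q_i(n\hat\theta-\dot\Phi_i)$. Consequently

$$\frac{v^\top\nabla^2\ell_i(\hat\theta)\dot\Phi_i}{n\mu}=-v^\top\hat\theta+O(1/n).$$

By (4), the error for sample $i$ is at least $cn^{-1/2}(1+\alpha\mu)^t-C$, which tends to infinity. ∎

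**Proof of Proposition 1.** Assumption 1 holds with $f(\theta)=\theta_1\theta_2$. For $Y_i=3$, we have

$$g_i=-\begin{pmatrix}1\\2\end{pmatrix},\qquad H=g_ig_i^\top,\qquad H_i=H-\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The unit tangent vector $v_0=(2,-1)^\top/\sqrt5$ satisfies $v_0^\top H_iv_0=4/5$ and $v_0^\top H_iH^+g_i=3/(5\sqrt5)$.

The matrix $Q_i=n\nabla^2\bar F(\hat\theta)-\nabla^2\ell_i(\hat\theta)$ is a bounded perturbation of a rank-one matrix of size of order $n$. It has one positive eigenvalue of order $n$. Up to errors $O(d_0+1/n)$, its other eigenpair satisfies

$$\mu=\tfrac45,\qquad v=v_0,\qquad v^\top\nabla^2\ell_i(\hat\theta)\dot\Phi_i=\tfrac3{5\sqrt5}.$$

Equation (4) now gives an error of at least $c\exp(\alpha t/2)/n$ for $t\ge1/\alpha$. This applies to half of the samples, which proves the first claim.

Along the other eigenvector, (19) is a strict contraction with bounded forcing, so that component of $y_t$ stays bounded. Both coordinates of $v$ are nonzero, and hence the product of the two coordinates of $\tilde\theta^{(t)}_{-i}$ diverges. Thus $\ell_i(\tilde\theta^{(t)}_{-i})\to\infty$. All losses are nonnegative, so the IACV estimate of the CV loss diverges. The exact CV loss converges because each $\hat\theta^{(t)}_{-i}$ does. ∎
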